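\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\bd{\mathbf{d}}
\def\bmu{\boldsymbol{\mu}}
\def\bzeta{\boldsymbol{\zeta}}
\def\Cone{\tilde{C}_1}
\def\R{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Guarantee for Selecting Prototypes with Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ProtoDash summarizes a data set by $m$ prototypes with non-negative weights. Gurumoorthy et al.\ (2017) proved that it attains a fraction $1-e^{-c_{2m}/\Cone}$ of the optimal score, where $c_{2m}$ and $\Cone$ are restricted concavity and smoothness parameters. We give a simpler, self-contained proof. It tries each missing optimal weight, scaled by a fixed factor, on the newly selected prototype. This removes the auxiliary quadratic program, the KKT case analysis and the line search of the original proof. The same inequality yields both the guarantee and the weak submodularity of the score. With no additional work, it also improves $c_{2m}$ to $c_m$ and allows the weights to be capped.
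\end{abstract}

\section{Introduction}
A large data set is often easiest to understand through a few well-chosen examples. Choosing them amounts to maximizing a scoring function $f$ over small subsets of the data. If $f$ is monotone and has diminishing returns, that is, if it is \emph{submodular}, greedy selection is provably good \cite{nwf}. The same holds, with a smaller constant, if $f$ is only \emph{weakly submodular} \cite{dk}.

Gurumoorthy, Dhurandhar, Cecchi and Aggarwal \cite{proto}, extending \cite{kim}, score a set of prototypes by how well its best non-negative weighting matches a target distribution. They show that this score is weakly submodular. Their main theorem \cite[Thm.~IV.5]{proto} is an approximation guarantee for ProtoDash, a fast algorithm that ranks candidates by their gradients and never computes their marginal gains.

In this paper we derive both results from one observation: \emph{the weak submodularity inequality remains true when the gain of each element is replaced by the gain of any unselected element whose gradient is at least as large}. The only calculation behind it is the identity
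\begin{equation}\label{eq:id}
\rho\Big(gu-\frac{c}{2}u^2\Big)=g\,(\rho u)-\frac{C}{2}(\rho u)^2,
\qquad \rho=\frac{c}{C}.
\end{equation}
The bracket on the left is what strong concavity charges for a missing weight $u$. The right side is what smoothness promises for adding the weight $\rho u$. That step is always feasible, whatever the sign of the gradient $g$, so non-negativity needs no separate treatment.

Our contributions are as follows:
\begin{itemize}
\item We prove the ProtoDash guarantee at full strength, and with $c_m\ge c_{2m}$ in the exponent, from one short lemma.
\item We obtain the weak submodularity theorem of \cite{proto}, with the same constant, as a special case of that lemma.
\item We show that the proof covers capped weights, for which an intermediate inequality of the earlier proof is false.
\end{itemize}

\section{Problem Statement}
We use the setting of \cite{proto}. Let $X^{(1)}$ be a finite target set, $X^{(2)}=\{\z_1,\dots,\z_n\}$ a source set, and $k$ a kernel whose matrix $K_{i,j}=k(\z_i,\z_j)$ is symmetric positive definite. Let $\mu_j$ be the average of $k(\x,\z_j)$ over $\x\in X^{(1)}$. Minimizing the maximum mean discrepancy between the target and the source weighted by $\w$ is the same as maximizing
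\begin{equation}\label{eq:l}
l(\w)=\w^T\bmu-\tfrac12\w^TK\w .
\end{equation}
For $L\subseteq[n]=\{1,\dots,n\}$, let $W_L$ be the set of non-negative vectors in $\R^n$ that vanish outside $L$, and put
\begin{equation}\label{eq:f}
f(L)=\max_{\w\in W_L}l(\w).
\end{equation}
As $K$ is positive definite, the maximum is attained at a unique point $\bzeta^{(L)}$. By definition $f(\emptyset)=0$, and enlarging $L$ cannot decrease $f(L)$. Given $1\le m\le n$, we wish to compete with a set $L^*$ that maximizes $f$ subject to $|L^*|\le m$.

\section{Related Work}
Das and Kempe \cite{dk} introduced the submodularity ratio. Elenberg et al.\ \cite{ekdn} bounded it by restricted concavity and smoothness, and proved the counterpart of the ProtoDash guarantee for unconstrained weights. Their method passes through squared gradients: the remaining gap is bounded above by one such quantity, and the gain of a step is bounded below by another. Each bound comes from maximizing a quadratic model.

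The proof in \cite{proto} carries this method over to non-negative weights. For the upper bound it solves a sign-constrained quadratic program in closed form, and evaluates the solution by a case analysis of the KKT conditions. For the lower bound it optimizes a step length, which brings in the positive part of the gradient. Its proof of weak submodularity also uses a lemma on Lagrange multipliers. The same two bounds appear in the streaming sequel \cite{stream}, and the template persists in recent work on grouped variables \cite{circ} and on probability weights \cite{chanda}. The short argument in \cite{atomic} also uses squared gradients; it has no sign constraint and loses a factor of two in the exponent. Our proof uses neither bound and maximizes no quadratic model.

Its ingredients have precedents. Shalev-Shwartz, Srebro and Zhang \cite{ssz} compare a fully corrective iterate directly with a sparse reference vector and sum over the missing coordinates. Trial steps proportional to the reference coefficients occur in \cite{zhang,jjr}, where the weights are unconstrained and the factor is optimized afterwards. Rescaling a quadratic model by the inverse condition number, as in \eqref{eq:id}, is a known device in composite optimization; Karimireddy et al.\ \cite{kksj} use it for greedy coordinate descent. The final iteration of the one-step bound is that of \cite{nwf}. What we add is to apply the rescaling to each optimal weight separately and to place the result on the selected coordinate. This disposes of the sign constraint and the gradient rule together.

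\section{Prototype Selection Framework}
Algorithm~\ref{alg:pd} is ProtoDash \cite{proto} with sparsity level $m$. Each iteration adds an unselected index of largest gradient, with ties broken arbitrarily, and then refits the weights. The slower ProtoGreedy instead adds an index $j$ that maximizes $f(L\cup\{j\})$.

\begin{algorithm}[t]
\caption{ProtoDash \cite{proto}}
\label{alg:pd}
\begin{algorithmic}
\STATE \textbf{Input:} $m$, $K$, $\bmu$
\STATE $L=\emptyset$
\FOR{$i=1,\dots,m$}
\STATE $\g=\nabla l(\bzeta^{(L)})=\bmu-K\bzeta^{(L)}$
\STATE choose $v\in\argmax_{j\notin L}g_j$ and set $L=L\cup\{v\}$
\ENDFOR
\RETURN $L^D=L$ and $\bzeta^{(L)}$
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries}
We write $\be_j$ for the $j$th unit vector and $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[Submodularity Ratio \cite{dk}]
For disjoint sets $L,S$ with $f(L\cup S)>f(L)$, let
\[
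\gamma_{L,S}=\frac{\sum_{j\in S}\big[f(L\cup\{j\})-f(L)\big]}{f(L\cup S)-f(L)} .
\]
We call $f$ weakly submodular if these ratios have a positive lower bound.
\end{definition}

\begin{definition}[RSC and RSM \cite{ekdn,proto}]
Let $\Omega_r$ consist of the non-negative vectors with at most $r$ non-zero entries. The restricted strong concavity parameter $c_r$ is the largest constant such that
\begin{equation}\label{eq:rsc}
l(\y)-l(\x)\le\langle\nabla l(\x),\y-\x\rangle-\frac{c_r}{2}\|\y-\x\|^2
\end{equation}
for all $\x,\y\in\Omega_r$. The restricted smoothness parameter $\Cone$ is the smallest constant such that
\begin{equation}\label{eq:rsm}
l(\x+t\be_j)-l(\x)\ge t\,\nabla_j l(\x)-\frac{\Cone}{2}t^2
\end{equation}
for all $\x$, $j$ and $t$.
\end{definition}

For \eqref{eq:l} we have $l(\x+\bd)-l(\x)=\langle\nabla l(\x),\bd\rangle-\frac12\bd^TK\bd$. Hence $c_r\ge\lambda_{\min}(K)>0$ and $\Cone=\max_jK_{j,j}$. Since $\Omega_m\subseteq\Omega_{2m}$, we have $c_m\ge c_{2m}$. This remains true if $c_{2m}$ is read as the smallest $2m$-sparse eigenvalue of $K$, as in \cite{ekdn}, because two vectors of $\Omega_m$ differ in at most $2m$ entries.

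\subsection{Theoretical Guarantees}
The following lemma is all that we need. Complete proofs are in the Appendix and use no outside result.

\begin{lemma}[Replacement]\label{lem}
Let $L,T\subseteq[n]$ each have at most $r$ elements, where $r\ge1$, and let $\g=\nabla l(\bzeta^{(L)})$. For each $j\in T\setminus L$ choose an index $v_j\notin L$ with $g_{v_j}\ge g_j$, repetitions being allowed. Then
\[
\frac{c_r}{\Cone}\big[f(T)-f(L)\big]\le\sum_{j\in T\setminus L}\big[f(L\cup\{v_j\})-f(L)\big].
\]
\end{lemma}

Taking $v_j=j$ recovers \cite[Thm.~IV.3]{proto}.

\begin{theorem}[Weak submodularity]\label{ws}
Every submodularity ratio of $f$ satisfies $\gamma_{L,S}\ge c_{|L|+|S|}/\Cone>0$.
\end{theorem}

Taking every $v_j$ to be the index selected by ProtoDash gives the main theorem. The outer inequality below is \cite[Thm.~IV.5]{proto}.

\begin{theorem}[ProtoDash Guarantees]\label{pd}
The output of Algorithm~\ref{alg:pd} satisfies
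\[
f(L^D)\ge\Big(1-e^{-c_m/\Cone}\Big)f(L^*)\ge\Big(1-e^{-c_{2m}/\Cone}\Big)f(L^*).
\]
\end{theorem}

\begin{remark}
The two factors can be far apart. Take $n=2m$ and $K=I-\frac{1-\delta}{2m}\mathbf{1}\mathbf{1}^T$ with $0<\delta<1$. Then $c_{2m}=\delta$ and $\frac12\le\Cone\le1$. A difference $\bd$ of two vectors in $\Omega_m$ has at most $m$ entries of each sign, so $(\mathbf{1}^T\bd)^2\le m\|\bd\|^2$ and $c_m\ge\frac12$. As $\delta\to0$, the second factor tends to $0$ while the first stays at least $1-e^{-1/2}$.
\end{remark}

\begin{corollary}[Capped weights]\label{cap}
Fix $b>0$ and add the constraints $w_j\le b$, $j\in[n]$, to every $W_L$. With $f$, $\bzeta^{(L)}$ and $L^*$ redefined accordingly, Lemma~\ref{lem} and Theorems~\ref{ws} and~\ref{pd} hold unchanged.
\end{corollary}

\begin{remark}
The proof in \cite{proto} rests on a gain of at least $\max(g_v,0)^2/(2\Cone)$ in each iteration. This fails under a cap: for $n=1$, $K=1$, $\mu_1=1$ and $b<1$, the gain is $b-b^2/2<1/2$. Our argument therefore does not use that estimate even implicitly.
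\end{remark}

\section{Discussion}
Earlier proofs take their trial step from the gradient, and must then account for its sign. We take it from the optimal weights, which already satisfy the constraints. The step serves only the analysis, so the algorithm and its running time are those of \cite{proto}.

The form of \eqref{eq:l} is used only to ensure that the maximizers and the two parameters exist. The proofs apply to any differentiable $l$ with $l(\mathbf{0})=0$ that satisfies \eqref{eq:rsc} and \eqref{eq:rsm} with positive constants. Theorem~\ref{pd} also holds for ProtoGreedy, whose gain from any set is at least that of ProtoDash. We have not tried to determine the best possible factor for the quadratic objective.

\appendix
\subsection{Proof of Lemma~\ref{lem}}
Put $\w=\bzeta^{(L)}$, $\bu=\bzeta^{(T)}$, $S=T\setminus L$ and $\rho=c_r/\Cone$. Split $\bu=\bu_L+\sum_{j\in S}u_j\be_j$ with $\bu_L\in W_L$. The segment from $\w$ to $\bu_L$ lies in $W_L$, where $\w$ maximizes $l$, so $\langle\g,\bu_L-\w\rangle\le0$. Also $\|\bu-\w\|^2\ge\sum_{j\in S}u_j^2$, as $\w$ vanishes on $S$. Hence \eqref{eq:rsc}, applied to $\w,\bu\in\Omega_r$, gives
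\[
f(T)-f(L)\le\sum_{j\in S}\Big(g_ju_j-\frac{c_r}{2}u_j^2\Big).
\]
For each $j\in S$,
\begin{align*}
\rho\Big(g_ju_j-\frac{c_r}{2}u_j^2\Big)
&\le g_{v_j}\,\rho u_j-\frac{\Cone}{2}(\rho u_j)^2\\
&\le l(\w+\rho u_j\be_{v_j})-l(\w)\\
&\le f(L\cup\{v_j\})-f(L).
\end{align*}
The first line is \eqref{eq:id} together with $g_j\le g_{v_j}$ and $u_j\ge0$. The second is \eqref{eq:rsm}. The third holds because $\w+\rho u_j\be_{v_j}\in W_{L\cup\{v_j\}}$. Now sum over $j\in S$. \qed

\subsection{Proof of Theorem~\ref{ws}}
Apply Lemma~\ref{lem} with $T=L\cup S$, $r=|L|+|S|$ and $v_j=j$. \qed

\subsection{Proof of Theorem~\ref{pd}}
Suppose an iteration adds $v$ to $L$, and let $\rho=c_m/\Cone$. Apply Lemma~\ref{lem} with $T=L^*$, $r=m$ and every $v_j=v$. The sum has at most $m$ terms, each equal to the non-negative gain of this iteration, so
\[
\rho\big[f(L^*)-f(L)\big]\le m\big[f(L\cup\{v\})-f(L)\big].
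\]
Thus each iteration multiplies the gap $f(L^*)-f(L)\ge0$ by at most $1-\rho/m\le e^{-\rho/m}$. The gap starts at $f(L^*)$, so after $m$ iterations it is at most $e^{-\rho}f(L^*)$. The second inequality of the theorem follows from $c_m\ge c_{2m}$. \qed

\subsection{Proof of Corollary~\ref{cap}}
The capped sets $W_L$ are compact, convex and increasing in $L$, and $\bu_L$ still lies in $W_L$. It remains to check that $\w+\rho u_j\be_{v_j}$ respects the cap. Comparing \eqref{eq:rsc} and \eqref{eq:rsm} on the pair $\mathbf{0},\be_1$ gives $\rho\le1$. Since $w_{v_j}=0$, the only changed entry equals $\rho u_j\le b$. \qed

\end{document}
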